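# A Three-Halves Law for Planning with Bayesian Meta-Models in Smooth, Identifiable Task Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-model predicts the next observation from the last $L$ transitions. Model-based meta-reinforcement learning (RL) optimizes a policy in such a model over an effective horizon $H=1/(1-\gamma)$. For a continuum of tasks the one-step model error is of order $L^{-1/2}$, so guarantees that multiply this error by $H$ become vacuous at $H\approx\sqrt L$. We show that the limit is $H\approx L^{3/2}$ in the following setting. Planning is exact and uses the Bayes-optimal meta-model. The tasks form a smooth parametric family of finite MDPs with positive transition probabilities, and every policy identifies the task.

At interior tasks, the real per-step loss of the planned policy is $\tilde O(L^{-1/2}+HL^{-3/2})$. For $L\lesssim H\le L^{3/2}/\mathrm{polylog}(L)$, a suitable reward attains the second term at every interior task where two policies collect different Fisher information. In one fixed coin-flipping family, the loss is bounded away from zero on an interval of tasks for all polynomial horizons $H\gtrsim L^{3/2}$. The cause is that the planner can steer the task inferred by the model, by choosing when to take informative actions. Holding the inferred task fixed during planning removes the limit.

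## 1. Introduction

Meta-RL seeks policies that adapt to a hidden task from a short stretch of experience. **Model-based meta-RL** first learns a model that adapts in the same way. In Meta-Model-Based Meta-Policy Optimization (M3PO; Hiraoka et al., 2021), this meta-model reads the last $L$ transitions. Each imagined transition enters its context, and a critic bootstraps from the result. Even one-step rollouts therefore plan over the whole discounted horizon $H$, which can be much longer than $L$.

Hiraoka et al. asked when a policy that is good in the meta-model is good in the real environment. Their **performance guarantees** are stated in terms of a one-step model error $\epsilon_m$ and a policy divergence. More training data cannot remove $\epsilon_m$, because $L$ transitions determine a continuous task only to accuracy $L^{-1/2}$. This leaves a basic design question open: *how long a planning horizon can a context of length $L$ support?*

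We answer this question for the ideal meta-model of a regular task family (Assumption 1). Up to logarithms, the answer is $L^{3/2}$. In terms of the model error, this is $\epsilon_m^{-3}$, where the usual analysis gives $\epsilon_m^{-1}$.

The exponent comes from a mechanism that we call **task steering**. Suppose the oldest transitions in the context happen to be lucky. The model then overestimates the task, and the estimate is about to fall as those transitions expire. A planner can take a very informative action at this moment. The model samples the outcomes from its inflated estimate and then treats them as evidence, so part of the luck is retained. This moves the imagined task by about $L^{-1/2}$ every $L$ steps, and by a constant in $L^{3/2}$ steps. A planner with such a horizon pays to improve its task. The real task does not move, so in the real environment it keeps paying.

We make four contributions, all for exact planning under Assumption 1 and for interior tasks.

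**Theoretical contributions:**

1. The planned policy has real per-step loss $\tilde O(L^{-1/2}+HL^{-3/2})$ against an agent that knows the task (Theorem 1). A context polynomially shorter than the horizon is thus enough.
2. Steering is possible whenever the Fisher information depends on the policy. For $L\lesssim H\le L^{3/2}/\mathrm{polylog}(L)$ and a suitable reward, it causes loss $\Omega(HL^{-3/2})$ (Theorem 2).
3. In a fixed two-action family with a fixed reward, the planner takes a dominated action a constant fraction of the time, for all polynomial horizons $H\gtrsim L^{3/2}$ (Theorem 3).

**Practical contribution:**

4. Freezing the inferred task during planning, which is classical certainty equivalence, gives loss $O(L^{-1/2})$ at every horizon (Proposition 1). This locates the failure in the feeding of imagined data into the context.

## 2. Related work

**Model-based guarantees.** Hiraoka et al. (2021) extend the return bounds of Janner et al. (2019) to histories. These bounds follow the simulation lemma (Kearns and Singh, 2002), as do recent bounds for context-based world models (Nakhaei et al., 2026). Jiang et al. (2015) show that inaccurate models favor short horizons. Bhamidipaty et al. (2026) derive a safe horizon from the one-step error. These results do not use the structure of the error that a sliding context creates.

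**Finite windows.** The model that we study is the finite-window MDP of Kara and Yüksel (2022, 2023); see also Golowich et al. (2023) and Jordan and Kamgarpour (2026). Their guarantees rest on filter stability. This fails here in total variation, since the full-history posterior of a fixed continuous task keeps concentrating while the window posterior does not. Kim (2026) evaluates an optimal belief-based rule at a windowed belief, without planning in the window model. Sharan et al. (2018) and Park and Tu (2026) show that short contexts suffice for prediction without mixing. To our knowledge, neither side of the $L^{3/2}$ threshold was known.

**Self-generated data.** A Bayesian predictor that keeps all of its own samples has a martingale posterior (Fong et al., 2023). With finite memory one obtains urn and drift processes (Alajaji and Fuja, 1994; Crutchfield and Whalen, 2012). Adaptive sampling is known to bias sample means (Nie et al., 2018; Shin et al., 2019). Task steering accumulates a bias of this kind. Our coupling uses the splitting construction of Nummelin (1978).

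## 3. Preliminaries

### 3.1 Meta-reinforcement learning

The observation set $\mathcal O$ and action set $\mathcal A$ are finite. A task $\tau$ lies in a compact convex set $\mathcal T\subset\mathbb R^d$ with nonempty interior. It assigns probability $p_\tau(z)=p_\tau(o'\mid o,a)$ to the transition $z=(o,a,o')$. The reward is a function $r(z)\in[-1,1]$. Task-dependent rewards are covered by including the reward in $o'$.

**Assumption 1 (Regular family).** There are $p_0,\lambda>0$ such that:

1. $p_\tau(z)\ge p_0$, and $p_\tau(z)$ is $C^3$ in $\tau$.
2. For all $\tau,\tau'$, $\ \sum_o\min_a|p_\tau(\cdot\mid o,a)-p_{\tau'}(\cdot\mid o,a)|^2\ge\lambda|\tau-\tau'|^2$.
3. The prior $\rho$ has a positive $C^1$ density on $\mathcal T$.

Here $|\cdot|$ is the Euclidean norm. Item 2 ensures that every policy identifies the task. For example, it holds for the family of all tabular MDPs with transition probabilities bounded below, if actuators are noisy and the executed action is observed.

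The Fisher information of one step is
$$I_\tau(o,a)=\sum_{o'}p_\tau(z)\,\nabla\log p_\tau(z)\,\nabla\log p_\tau(z)^\top .$$
Let $V_\tau^*$ and $Q^*_\tau$ be the optimal discounted values in task $\tau$. The action gap is $g_\tau(o,a)=V_\tau^*(o)-Q_\tau^*(o,a)$.

### 3.2 Branched rollouts

M3PO starts from a real history, runs the meta-model for $k$ steps, and makes Bellman updates on the imagined transitions. Suppose that the critic is tabular, that all contexts and actions are sampled, and that there is no entropy bonus. Then $k$ affects only how often each context is updated. For every $k$, the fixed point is the optimal value of the MDP defined by the meta-model.

## 4. Formulating planning in a meta-model

A *window* $w$ is a trajectory of $L$ transitions. Define
$$\rho(d\theta\mid w)\propto\rho(d\theta)\prod_{z\in w}p_\theta(z),\qquad q_w=\int p_\theta\,\rho(d\theta\mid w),\qquad x(w)=\int\theta\,\rho(d\theta\mid w).$$
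We allow the prior to depend on the first observation of $w$. We call $x(w)$ the *imagined task*.

At a window $w$ ending in $o$, the meta-model draws $o'\sim q_w(\cdot\mid o,a)$, appends $(o,a,o')$, and drops the oldest transition. This is the population maximum-likelihood model when each training trajectory has one task and a memoryless exploratory policy collects the data. It defines a finite MDP on windows, whose optimal value we denote by $\hat V$.

> **Algorithm 1: Planning in the meta-model**
> 1. Compute any stationary optimal policy $\hat\pi$ of the window MDP.
> 2. Collect a window $w_0$ in the real task with any policy.
> 3. From then on, act by $\hat\pi$ on the most recent real window.

Algorithm 1 idealizes M3PO. It has no training or optimization error, and the model is not refitted on data from $\hat\pi$.

## 5. Performance guarantees

Let $J_\tau=\mathbb E_\tau\sum_{t\ge0}\gamma^tr_t$ be the true return of Algorithm 1 in task $\tau$, and let $o_0$ be the last observation of $w_0$.

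**Definition 1 (Loss and discrepancy).**
$$\mathrm{Loss}(\tau)=\frac{\mathbb E V_\tau^*(o_0)-J_\tau}{H},\qquad \mathrm{Disc}(\tau)=\frac{\mathbb E\hat V(w_0)-J_\tau}{H}.$$

Both are per-step quantities, bounded by 2 in absolute value. All proofs are in the appendix.

### 5.1 Performance guarantee of the planned policy

**Theorem 1.** *Under Assumption 1, let $\mathcal K$ be a compact subset of the interior of $\mathcal T$. There is a constant $C$, depending only on the family, the prior and $\mathcal K$, such that for all $L\ge2$, $H\ge1$, rewards $r$ and $\tau\in\mathcal K$,*
$$\mathrm{Loss}(\tau)+|\mathrm{Disc}(\tau)|\le C(\log L)^{14}\Big(\frac1{\sqrt L}+\frac H{L^{3/2}}\Big).$$

The proof has three parts.

- The imagined task is nearly a matrix-weighted average of its own past, with weights chosen by the planner. An energy argument shows that no choice of weights is unstable (Lemmas 2 and 3).
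- Two real windows from one task differ in model value by only $\tilde O(H/\sqrt L)$. This holds although the planner can move the task much farther than $L^{-1/2}$ (Lemma 4).
- The planner therefore gives up little reward in any stretch of nearly $L$ steps. On such a stretch, real and imagined trajectories have comparable likelihoods.

The last part is local in time, so the real task may also change.

**Corollary 1.** *In the setting of Theorem 1, run the same $\hat\pi$ for $N$ steps while the real task follows a fixed sequence $\tau_t\in\mathcal K$ with $S$ changes. Then*
$$\mathbb E\sum_{t<N}g_{\tau_t}(o_t,a_t)\le C(\log L)^{14}N\big(L^{-1/2}+HL^{-3/2}\big)+C(S+1)L .$$

### 5.2 Tightness of the guarantee

For a memoryless policy $\pi$, let $\mu^\pi$ be the stationary law of $(o,a)$ in task $\tau$. Its information rate is $\bar I^\pi=\sum_{o,a}\mu^\pi(o,a)I_\tau(o,a)$.

**Definition 2 (Steerable task).** A task is *steerable* if two deterministic memoryless policies have different information rates in it.

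**Theorem 2.** *Under Assumption 1, let $\tau$ be an interior steerable task. There are $c,C_1>0$, depending on the family, the prior and $\tau$, with the following property. For all large $L$ and all $C_1L\le H\le L^{3/2}(\log L)^{-14}$, there is a reward function, depending on $\tau,L,H$, for which every $\hat\pi$ has*
$$\mathrm{Loss}(\tau)\ge cHL^{-3/2}\quad\text{and}\quad\mathrm{Disc}(\tau)\ge cHL^{-3/2}.$$

Beyond the threshold, one fixed instance suffices. In the **coin family**, $\tau$ is uniform on $[0.1,0.9]$ and each observation is a pair of independent coin flips.

- The first coin has bias $\tau$ and pays 1 for heads.
- Under action 0, the second coin is fair.
- Under action 1, the second coin has bias $\tau$, and the agent pays $0.1$.

The second coin never pays anything, so action 0 is optimal in every task.

**Theorem 3.** *There are absolute constants $c,C_1>0$ such that the following holds in the coin family. Fix $M>3/2$. For all large $L$, all $C_1L^{3/2}\le H\le L^M$ and all $\tau\in[0.2,0.6]$, every $\hat\pi$ has $\mathrm{Loss}(\tau)\ge c$.*

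### 5.3 Comparison of the performance guarantees

Theorems 1 and 3 determine the critical exponent.

**Corollary 2.** *Let $H=L^\beta$ with $\beta\ge0$ fixed, and let $L\to\infty$. If $\beta<3/2$, the loss tends to zero at every interior task of every regular family. If $\beta>3/2$, it stays bounded away from zero in the coin family for all $\tau\in[0.2,0.6]$.*

Table 1 compares the bounds. The policy divergence $\epsilon_\pi$ is of order one when a greedy policy is planned from exploratory data. The one-step bound also concerns a different model return, namely that of one imagined step away from the data.

**Table 1:** Per-step discrepancy bounds with $\epsilon_m\asymp L^{-1/2}$, omitting constants and logarithms.

| Guarantee | Bound |
|---|---|
| Full rollouts (Hiraoka et al., Theorem 1) | $HL^{-1/2}+H\epsilon_\pi$ |
| One-step branched rollouts (their Theorem 2) | $L^{-1/2}+H\epsilon_\pi$ |
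| Theorem 1 (planned policy, regular families) | $L^{-1/2}+HL^{-3/2}$ |

## 6. A planning method without task steering

> **Algorithm 2: Planning with a frozen context**
> At a real window $w$ ending in $o$, take an optimal action at $o$ in the MDP on $\mathcal O$ with the fixed kernel $q_w$.

In an architecture with a separate context encoder, this corresponds to keeping the context code unchanged in the critic's target. The principle is certainty equivalence (Mandl, 1974). It also underlies the adapt-then-plan method of Nagabandi et al. (2019).

**Proposition 1.** *In the setting of Theorem 1, Algorithm 2 has loss at most $CL^{-1/2}$ for every $H$.*

The window thus contains enough information at every horizon, and the threshold belongs to Algorithm 1. Algorithm 2 never explores deliberately, so its guarantee relies on item 2 of Assumption 1.

## 7. Conclusion

For regular task families, exact planning in a Bayesian meta-model with context $L$ is reliable up to horizon $L^{3/2}$, apart from logarithms. Task steering makes this exponent sharp. The results are asymptotic for a fixed family. They do not cover refitting the model on the planner's own data, function approximation, or families in which some policies fail to identify the task.

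## Appendix A

**Conventions.** We take $L$ large and put
$$\Lambda=\log L,\qquad T=\lfloor L^{3/2}\Lambda^{-12}\rfloor,\qquad \delta_0=\Lambda^2L^{-1/2},\qquad \eta=HL^{-3/2}.$$
The constants $c,C>0$ change from line to line. They never depend on $L$, $H$, the reward or the policy. Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$ in the interior of $\mathcal T$. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\Lambda^2}$. Polynomially many such events hold together w.o.p. In the proofs of Theorems 1–3, all quantities are polynomially bounded in $L$. Failures therefore change expectations by less than any power of $1/L$, and we omit these terms. Increments that are bounded only w.o.p. are truncated before a concentration inequality is applied.

We use the maximal Azuma inequality and the inequality of Freedman (1975), coordinatewise. The latter states that a martingale with increments at most $b$ and total conditional variance at most $\sigma^2$ exceeds $u$ with probability at most $\exp(-u^2/(2\sigma^2+2bu/3))$.

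### A.1 Dynamics of the imagined task

For $z=(o,a,o')$ and a distribution $p$ on $\mathcal O$, define the residual $e(z,p)=\mathbf 1_{(o,a)}\otimes(\mathbf 1_{o'}-p)$. For a scalar or vector function $F$ of transitions,
$$\langle F,e(z,p)\rangle=F(z)-\sum_{\tilde o}p(\tilde o)F(o,a,\tilde o).$$
The deviation of a window from a task $y$ is
$$D_y(w)=L^{-1/2}\max_S\Big|\sum_{s\in S}e\big(z_s,p_y(\cdot\mid o_s,a_s)\big)\Big|,$$
where $S$ ranges over intervals in the window. Note that $|D_y(w)-D_{y'}(w)|\le C\sqrt L\,|y-y'|$.

By Azuma's inequality, a window generated in task $\tau$ by any policy satisfies $\mathbb P(D_\tau(w)>u)\le Ce^{-cu^2}$. Fix a constant $R$ for which this bound is at most $1/2$.

**Lemma 1.** *Let $y\in\mathcal K'$, $\Lambda L^{-1/2}\le\delta=o(1)$ and $D_y(w)\le\delta\sqrt L$. Put $J=\sum_sI_y(o_s,a_s)$. Then $J\succeq cL$, $|x(w)-y|\le C\delta$, and*
$$q_w=p_{x(w)}+O(\delta^2),\qquad x(w)=y+J^{-1}\sum_s\nabla\log p_y(z_s)+O(\delta^2).\tag{1}$$
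*Sliding $w$ forward by any $m\le\sqrt L$ transitions changes $x(w)$ and $q_w$ by $O(m/L+\delta^2)$.*

*Proof.* Each observation occurs in $w$ at least $p_0L-CL\delta-1\ge p_0L/2$ times. Letting $\tau'\to y$ in item 2 of Assumption 1 gives
$$\sum_o\min_av^\top I_y(o,a)v\ge\lambda|v|^2\quad\text{for all }v.\tag{2}$$
Hence $J\succeq cL$.

Let $\ell(\theta)=\sum_s\log p_\theta(z_s)$. The bound on $D_y(w)$, Pinsker's inequality and item 2 give
$$\ell(\theta)-\ell(y)=-\sum_s\mathrm{KL}(p_y\|p_\theta)(o_s,a_s)+O(L\delta|\theta-y|)\le-cL|\theta-y|^2+CL\delta|\theta-y|.$$
This is at most $-L\delta^2\le-\Lambda^2$ outside a ball of radius $C\delta$ around $y$. On the ball of radius $1/L$, we have $\ell(\theta)-\ell(y)\ge-C$. The posterior mass outside the first ball is thus at most $CL^de^{-\Lambda^2}$. So the posterior mean of $|\theta-y|^2$ is $O(\delta^2)$. This bounds $|x(w)-y|$, and a Taylor expansion at $x(w)$ gives the formula for $q_w$.

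Let $\chi$ be a smooth cutoff that equals 1 near $\mathcal K'$ and is supported in the interior of $\mathcal T$. Since $\int\nabla(\chi\rho e^\ell)=0$, the posterior mean of $\chi\nabla\ell$ is $O(1)$. By concentration, so is that of $\nabla\ell$. Also $\nabla^2\ell(y)=-J+O(L\delta)$. Averaging the Taylor expansion of $\nabla\ell$ at $y$ over the posterior gives
$$\nabla\ell(y)-J(x(w)-y)=O(L\delta^2),$$
which completes (1).

The shifted window satisfies the hypothesis with $2\delta$. Its $J$ and $\nabla\ell(y)$ differ from those of $w$ by $O(m)$, so (1) gives the last claim. ∎

Let $W_t=\{t-L,\dots,t-1\}$. *Block $j$* is the time interval $[jL,(j+1)L)$. A matrix-weighted average can leave the convex hull of its inputs, so the next lemma needs an energy argument.

**Lemma 2.** *Let $0\preceq I_s\preceq C$ and $J_t=\sum_{s\in W_t}I_s\succeq cL$ for $0\le t\le n$. Suppose $u_t=0$ for $t<0$ and*
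$$u_t=J_t^{-1}\sum_{s\in W_t}I_su_s+f_t\qquad(0\le t\le n).\tag{3}$$
*Let $F_i$ be the maximum of $|f_t|$ in block $i$. There is a constant $\kappa\in(0,1)$ such that for $t\le n$ in block $j$,*
$$|u_t|\le C\sum_{i\le j}F_i,\qquad \max_{s\in W_t}|u_t-u_s|\le C\sum_{i\le j}\kappa^{j-i}F_i .$$

*Proof.* By linearity and a time shift, assume that $f$ is supported in block 0 and $F_0=1$. Then $|u_t|\le1+(C/L)\sum_{s<t}|u_s|$, so $|u_t|\le C$ for $t\le3L$.

For $t\ge L$, the point $u_t$ minimizes $u\mapsto\sum_{s\in W_t}(u_s-u)^\top I_s(u_s-u)$. Call the minimum $\mathcal E_t$. Using $u_t$ as a trial point at time $t+1$ gives
$$\mathcal E_{t+1}\le\mathcal E_t-(u_{t-L}-u_t)^\top I_{t-L}(u_{t-L}-u_t).$$
By (3), $J_{t+1}(u_{t+1}-u_t)=I_{t-L}(u_t-u_{t-L})$. Therefore
$$|u_{t+1}-u_t|^2\le CL^{-2}(\mathcal E_t-\mathcal E_{t+1}).$$
For $t\ge2L$, the Cauchy–Schwarz inequality yields
$$\mathcal E_t\le CL\max_{s\in W_t}|u_t-u_s|^2\le C(\mathcal E_{t-L}-\mathcal E_t).$$
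So $\mathcal E_t\le\kappa^2\mathcal E_{t-L}$ for a constant $\kappa<1$. Since $\mathcal E_L\le CL$, the second bound follows. Summing it over blocks gives the first. ∎

Consider a model rollout of unlimited length from $w$, together with a reference task $\tau$. Number the transitions of $w$ from $-L$ to $-1$, and let $w_t$ be the window at time $t$.

- For $t\ge0$, put $x_t=x(w_t)$ and $q_t=q_{w_t}(\cdot\mid o_t,a_t)$.
- For $t<0$, put $x_t=\tau$ and $q_t=p_\tau(\cdot\mid o_t,a_t)$.

Define
$$e_t=e(z_t,q_t),\qquad I_t=I_{x_t}(o_t,a_t),\qquad \omega_t=\max_{s\in W_t}|x_t-x_s|.$$
Let $N_j=L^{-1/2}\max_S|\sum_{s\in S}e_s|$, over intervals $S$ in block $j$. Then $N_{-1}=D_\tau(w)$. For $j\ge0$, Azuma's inequality gives $\mathbb P(N_j>u)\le Ce^{-cu^2}$ under every policy.

**Lemma 3.** *Let $\tau\in\mathcal K$ and $D_\tau(w)\le\Lambda$. Suppose $N_j\le\Lambda$ for all $j\le T/L$, which holds w.o.p. Then for $0\le t\le T$ in block $j$,*
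$$\sqrt L\,\omega_t+D_{x_t}(w_t)\le C\Big(1+\sum_{i=-1}^j\kappa^{j-i}N_i\Big),\tag{4}$$
$$|x_t-\tau|+|q_{w_t}-p_\tau|\le CL^{-1/2}\sum_{i=-1}^j(1+N_i).\tag{5}$$
*Moreover $J_t=\sum_{s\in W_t}I_s\succeq cL$, and whenever $|y-x_t|\le2\delta_0$,*
$$\sum_{s\in W_t}\big[I_s(x_s-x_t)+\langle\nabla\log p_y,e_s\rangle\big]=O(\Lambda^4).\tag{6}$$
*For the conclusions at time $t$, only steps before $t$ need be counted in the $N_i$.*

*Proof.* Suppose inductively that $\omega_s\le\delta_0$ and $|q_{w_s}-p_{x_s}|\le\delta_0$ for $0\le s<t$. Then $y=x_{t-1}$ is within $\delta_0(1+T/L)=o(1)$ of $\tau$, and $D_y(w_t)\le C\Lambda^2$. Lemma 1 gives $|x_t-y|\le C\delta_0$ and $q_{w_t}=p_{x_t}+O(\delta_0^2)$. The same estimates hold at earlier times, with the same constants.

For $s\in W_t$, a Taylor expansion of $p_{x_s}$ at $y$ now gives
$$\nabla\log p_y(z_s)=\langle\nabla\log p_y,e_s\rangle+I_y(o_s,a_s)(x_s-y)+O(\delta_0^2).$$
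Insert this in (1), and replace $I_y(o_s,a_s)$ by $I_s$ at a total cost of $O(L\delta_0^2)$. This proves (6) for $y=x_{t-1}$, and also $J_t\succeq cL$. Moving $y$ by $O(\delta_0)$ changes (6) by $O(\delta_0\Lambda\sqrt L)=O(\Lambda^3)$.

By (6), $x_t-\tau$ satisfies (3) with $F_i\le CL^{-1/2}(1+N_{i-1}+N_i)$. Lemma 2 gives (5) and the bound on $\omega_t$ in (4). In particular $\omega_t\le C\Lambda L^{-1/2}\le\delta_0$, which closes the induction. Finally,
$$D_{x_t}(w_t)\le N_{j-1}+N_j+C\sqrt L(\omega_t+\delta_0^2),$$
which completes (4). ∎

On this event, Lemma 1 applies to each $w_t$ with $y=x_t$ and $\delta=\delta_0$.

### A.2 Continuity of the model value

**Lemma 4.** *Let $L\le H\le L^{3/2}\Lambda^{-14}$, $\tau\in\mathcal K$ and $D_\tau(w),D_\tau(w')\le\Lambda$. Then*
$$\hat V(w)-\hat V(w')\le CHL^{-1/2}\big(1+D_\tau(w)+D_\tau(w')\big).$$

*Proof.* A *leader* starts at $w$ and uses a deterministic optimal policy. We construct a *follower* from $w'$, whose quantities are primed. The follower departs from the leader's trajectory at random times that the leader cannot see. This prevents the leader from steering the difference.

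**Step 1: the coupling.** Put $\beta=p_0|\mathcal O|/2$. Every prediction of the model has the form $\beta\,\mathrm{Unif}(\mathcal O)+(1-\beta)\tilde q$, with $\tilde q\ge p_0/2$. Both processes use the same independent $\beta$-coins and the same uniform draws.

A *cycle* ends with each uniform draw. Cycle $k\ge0$ starts at time $t_k$ and has a geometric length $m_k$. Let $\mathcal F_k$ be the joint history up to $t_k$. For $k\ge1$, the two processes start cycle $k$ at the same observation.

Given $\mathcal F_k$, $m_k$ and the final uniform draw, a *path* is a sequence of $m_k-1$ intermediate observations. Attach to each path the actions that the leader would take on seeing it. Let $Q_k$ and $Q_k'$ be the path laws obtained by multiplying the factors $\tilde q$ along the leader's and the follower's windows.

For $k\ge1$, let $\epsilon_k$ be the largest difference between the two predictive kernels after a common extension by fewer than $\Lambda^2$ transitions. It is $\mathcal F_k$-measurable. Call cycle $k$ *close* if
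$$k\ge1,\qquad \epsilon_k\le\Lambda^3L^{-1/2},\qquad m_k\le\Lambda^2.$$
In a close cycle, $Q_k'\ge(1-\alpha)Q_k$ with $\alpha=C\Lambda^5L^{-1/2}$. Using fresh randomness, the follower acts as follows.

- In a close cycle, it copies the leader's path with probability $1-\alpha$. Otherwise it draws from $(Q_k'-(1-\alpha)Q_k)/\alpha$.
- In any other cycle, it draws from $Q_k'$.

In both cases its path has law $Q'_k$. Given $\mathcal F_k$, its cycle is therefore a model rollout under a non-anticipating policy, stopped at the first uniform draw. Hence its expected return is at most $\hat V(w')$, and Lemma 3 applies to it.

**Step 2: the residuals.** Let $X_k$ be the sum of $e'_s-e_s$ over cycle $k$ if the cycle is close, and let $X_k=0$ otherwise. Let $\mathcal L$ be the $\sigma$-field of the leader's entire trajectory, including the coins. Put
$$Y_k=\mathbb E[X_k\mid\mathcal L\vee\mathcal F_k],\qquad M_k=X_k-Y_k .$$
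We always have $|X_k|\le C\Lambda^2$, and $|X_k|\le C\alpha$ when the path is copied. So
$$|Y_k|\le C\alpha\Lambda^2,\qquad \mathbb E[|M_k|^2\mid\mathcal L\vee\mathcal F_k]\le C\alpha\Lambda^4.\tag{7}$$

The variable $Y_k$ depends only on $\mathcal F_k$ and the leader's $k$-th cycle, so it is $\mathcal F_{k+1}$-measurable. By optional stopping, each process's residual sum over a cycle has mean zero given $\mathcal F_k$. Only the truncation $m_k\le\Lambda^2$ disturbs this, so $\mathbb E[Y_k\mid\mathcal F_k]=O(e^{-c\Lambda^2})$.

The geometric tail, Azuma's inequality and Chernoff's bound show that the following hold w.o.p. for indices $k\le T$.

- Every cycle has length at most $\Lambda^2$.
- Every sum of at most $L+1$ consecutive $Y_k$ is $O(\alpha\Lambda^3\sqrt L)=O(\Lambda^8)$.
- Any $L+1$ consecutive cycles include at most $2\alpha L$ close cycles that are not copied.

On the leader's event in Lemma 3, which is $\mathcal L$-measurable, let $v_t$ solve (3) with the leader's weights and the forcing
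$$f^M_t=\mathbf 1\{t\ge L\}\,J_t^{-1}\Big\langle\nabla\log p_{x_t},\sum_{k:\ \text{cycle }k\subset W_t}M_k\Big\rangle .$$
Each $M_k$ enters the forcing in at most two blocks. By Lemma 2, $v_t=\sum_{k\le T}G_{t,k}M_k$, where the linear maps $G_{t,k}$ are $\mathcal L$-measurable and have norm at most $C/L$.

Given $\mathcal L$, this is a martingale sum in $k$. Its increments are at most $C\Lambda^2/L$. By (7), its total conditional variance is at most $C\alpha\Lambda^4T/L^2\le C\Lambda^{-3}/L$. Freedman's inequality gives $|v_t|\le L^{-1/2}$ for all $t\le T$, w.o.p.

**Step 3: the imagined tasks stay together.** Work on all of the events above. Put $u_t=x'_t-x_t$ and $Z=1+N_{-1}+N_0+N'_{-1}+N'_0$. We claim that
$$|u_t|\le CZL^{-1/2}\qquad(t\le T).\tag{8}$$
Define $f_t$ by (3), with the leader's weights. For $t<L$, (5) bounds both $|u_t|$ and $|f_t|$ by $CZL^{-1/2}$.

Now let $t\ge L$, and suppose that $|u_s|\le\delta_0$ for $s<t$. Then $|u_t|\le2\delta_0$ by (4). Lemma 1 gives
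$$\epsilon_k\le C|u_{t_k}|+C\Lambda^4/L,\tag{9}$$
so every cycle $k\ge1$ that starts before $t$ is close.

Write (6) for both processes with $y=x_t$, and replace $I'_s$ by $I_s$ in the follower's equation. In copied cycles, $|I'_s-I_s|\le C\delta_0$. The other cycles cover at most $C\alpha L\Lambda^2$ steps of $W_t$. Since $\omega'_t\le C\Lambda L^{-1/2}$, the replacement costs $O(\Lambda^8)$.

Subtract the two equations. The terms $Y_k$, cycle 0 and the incomplete cycles contribute $O(\Lambda^8)$. Therefore $f_t=f^M_t+O(\Lambda^8/L)$, and Lemma 2 gives
$$|u_t|\le CZL^{-1/2}+|v_t|+C\Lambda^8T/L^2\le CZL^{-1/2}\le\delta_0 .$$
This closes the induction and proves (8).

**Step 4: the rewards.** For $k\ge1$, both processes receive the same rewards along the same path. When $m_k\le\Lambda^2$, the laws $Q_k$ and $Q'_k$ differ by at most $Cm_k\epsilon_k$ in total variation. Since $\mathbb Em_k^2\le C$, the expected discounted rewards of cycle $k$ given $\mathcal F_k$ differ by at most $C\gamma^{t_k}(\epsilon_k+e^{-c\Lambda^2})$.

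Sum over $k$, using (8) and (9). Cycle 0 contributes $O(1)$, and $\gamma^T\le e^{-\Lambda^2/2}$. The total is at most $CHL^{-1/2}\,\mathbb EZ$, which proves the lemma. ∎

### A.3 Proofs of the performance guarantee

**Proof of Theorem 1.** The claim is trivial if $L$ is bounded or $H>L^{3/2}\Lambda^{-14}$, so assume otherwise. Put $\bar\eta=L^{-1/2}+\eta$.

Write $\mathrm{sp}(V)=\max V-\min V$. Since $p_\tau\ge p_0$, the Bellman operator contracts spans by the factor $1-p_0$. Hence $\mathrm{sp}(V^*_\tau)\le2/p_0$ and $0\le g_\tau\le C$.

For a window ending in $o$, let $U(w)=\hat V(w)-V^*_\tau(o)$. Write $g_t=g_\tau(o_t,a_t)$. In a model rollout,
$$\mathbb E\big[r_t+\gamma V^*_\tau(o_{t+1})-V^*_\tau(o_t)\mid w_t,a_t\big]=-g_t+\varepsilon_t,\qquad|\varepsilon_t|\le C|q_{w_t}-p_\tau|.$$
So the model return of any policy equals $V^*_\tau(o)+\mathbb E\sum_t\gamma^t(\varepsilon_t-g_t)$.

If $D_\tau(w)\le\Lambda$, then (5) gives $|\varepsilon_t|\le C\Lambda(1+t/L)L^{-1/2}$ for $t\le T$, w.o.p. Use $g_t\ge0$ for an upper bound on $U$, and the optimal policy of task $\tau$ for a lower bound. This gives
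$$|U(w)|\le C\Lambda H\bar\eta.\tag{10}$$
Any two such windows also satisfy
$$|U(w)-U(w')|\le C\Lambda HL^{-1/2}.\tag{11}$$
For $H\le L$ this follows from (10). For $H>L$ it follows from Lemma 4 and the span bound.

Let $n=\lfloor\min(H,L\Lambda^{-4})\rfloor$ and $D_\tau(w)\le\Lambda/2$. Run $\hat\pi$ from $w$ for $n$ steps. Both in the model and in the real task, w.o.p. all windows have $D_\tau\le\Lambda$. In the model,
$$U(w)=\mathbb E\sum_{t<n}\gamma^t(\varepsilon_t-g_t)+\gamma^n\,\mathbb EU(w_n).$$
We have $\gamma^t\ge1/e$ for $t<n$, and $1-\gamma^n\le n/H$. Thus (10) and (11) give
$$\mathbb E\sum_{t<n}g_t\le C\Lambda\big(nL^{-1/2}+HL^{-1/2}+n\bar\eta\big)\le C\Lambda^5n\bar\eta.\tag{12}$$

The log-likelihood ratio of the real law to the model law is $\sum_{t<n}\log\big(p_\tau(z_t)/q_{w_t}(z_t)\big)$. While $D_\tau(w_t)\le\Lambda$, Lemma 1 bounds each term by $C\Lambda L^{-1/2}$, and its real conditional mean by $C\Lambda^2/L$. Since $n\le L\Lambda^{-4}$, Azuma's inequality shows that the sum is at most 1 w.o.p. under the real law. As $g_t\ge0$, the bound (12) also holds in the real task, with an extra factor $e$.

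Each real window has $D_\tau\le\Lambda/2$ w.o.p. Apply (12) at the times $0,n,2n,\dots$, and use $1-\gamma^n\ge n/(2H)$. Then
$$\mathrm{Loss}(\tau)=\frac1H\,\mathbb E_\tau\sum_t\gamma^tg_t\le\frac{C\Lambda^5n\bar\eta}{H(1-\gamma^n)}\le C\Lambda^5\bar\eta .$$
Finally, $\mathrm{Disc}(\tau)=\mathrm{Loss}(\tau)+\mathbb EU(w_0)/H$, and (10) applies. ∎

**Proof of Corollary 1.** The cases excluded above are again trivial, because $g_\tau\le C$. Otherwise, cut time into stretches of $n$ steps. The real version of (12) applies whenever the task is constant on a stretch and on the $L$ steps before it. The other stretches cover $O((S+1)L)$ steps. ∎

### A.4 Steering the imagined task

Fix $\tau\in\mathcal K$ and a deterministic memoryless policy $\pi^0$. Put $A=\bar I^{\pi^0}$, so that $A\succeq p_0\lambda$ by (2). Consider a rollout from a window with $D:=D_\tau(w)\le\Lambda$.

Let $u_t=x_t-\tau$. Let $\xi_s=\langle\nabla\log p_\tau,e_s\rangle$ for $s\ge0$, and $\xi_s=0$ for $s<0$. The $\xi_s$ are bounded martingale differences. Define $f_t$ by
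$$u_t=\frac1L\sum_{s\in W_t}(u_s+A^{-1}\xi_s)+f_t.\tag{13}$$

The following estimates hold w.o.p. By (5), $|f_t|\le C(1+D+N_0)L^{-1/2}$ for $t<L$, and $|u_t|\le C\Lambda^{-11}$ for $t\le T$. We may therefore replace $y$ by $\tau$ and $I_s$ by $I_\tau(o_s,a_s)$ in (6), at cost $o(\sqrt L)$. For $L\le t\le T$ this gives
$$f_t=\frac1LA^{-1}\sum_{s\in W_t}\big(I_\tau(o_s,a_s)-A\big)(u_s-u_t)+o(L^{-1/2}).\tag{14}$$

Cut time into *segments* of length $m=\lfloor L^{1/4}\rfloor$. By Lemma 1, $u_s$ varies by $o(L^{-1/2})$ within a segment. Let $\hat\mu$ be the empirical law of $(o,a)$ on a segment. By Azuma's inequality,
$$\hat\mu(o')=\sum_{o,a}\hat\mu(o,a)\,p_\tau(o'\mid o,a)+O(\Lambda^{-11}).$$
The chain of any memoryless policy $\pi$ contracts total variation by $1-p_0$. Hence
$$|\hat\mu-\mu^\pi|\le C\max_{o,a}|\hat\mu(o,a)-\hat\mu(o)\pi(a\mid o)|+O(\Lambda^{-11}).\tag{15}$$
If $\pi$ is played on the segment, the right side is $O(\Lambda^{-11})$ w.o.p.

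Write $u=u^0+u^1$, where $u^0$ solves (13) with $f=0$. Then $u^1$ solves (3) with identity weights, and
$$u^0_t=\frac1L\sum_sh_{t-s}A^{-1}\xi_s,\qquad h_j=\mathbf 1\{j\le L\}+\frac1L\sum_{i=1}^Lh_{j-i}\quad(j\ge1),$$
with $h_j=0$ for $j\le0$. By Lemma 2, $h$ is bounded, and its oscillation over a block decays geometrically. In particular,
$$\mathbb Eu_t^0=0,\qquad\|u^0_t\|_2\le C\sqrt t/L.\tag{16}$$

Let $\pi^1$ be a second memoryless policy, and put $B=\bar I^{\pi^1}-A$. For $b\in[0,1]$, define
$$\pi^b(a\mid o)\propto(1-b)\mu^{\pi^0}(o,a)+b\,\mu^{\pi^1}(o,a).$$
Its stationary law is the same mixture, so its information rate is $A+bB$.

**Lemma 5.** *Let $|v|\le1$ and $\bar v=A^{-1}BA^{-1}v\ne0$. For each small fixed $\epsilon>0$ and all large $L$, there is a policy that plays some $\pi^b$ with $b\le2\epsilon$ on each segment and satisfies, for all $n\le T$,*
$$\sqrt L\;\mathbb E\langle v,u_n\rangle\ge c\epsilon n/L-C(1+D),$$
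$$\sqrt L\;\mathbb E|u_n|\le C\big(1+D+\sqrt{n/L}+\epsilon n/L\big).$$
*The constants do not depend on $\epsilon$. They depend on $\tau$ and $v$ only through a lower bound on $|\bar v|$.*

*Proof.* Use $b=0$ on segments that start before time $L$. On a segment that starts at $\sigma\ge L$, use
$$b=\epsilon\big(1+\mathrm{clip}(\zeta_\sigma/R_1)\big),\qquad\zeta_\sigma=L^{-1/2}\sum_{0.8L\le j\le0.9L}\langle\bar v,\xi_{\sigma-j}\rangle .$$
Here clip truncates to $[-1,1]$, and $R_1$ is a constant chosen below. Let $b_s$ be the value in force at time $s$. By (14) and (15),
$$f_t=\frac1LA^{-1}B\sum_{s\in W_t}b_s(u_s-u_t)+o(L^{-1/2})\qquad(t\ge L).\tag{17}$$
By (4), the block maxima of $|f_t|$ satisfy
$$\sqrt L\,\|F_0\|_2\le C(1+D),\qquad \sqrt L\,\|F_j\|_2\le C\epsilon(1+\kappa^jD)\quad(j\ge1).\tag{18}$$
Lemma 2 and (16) now give the second claim.

For the first claim, define
$$Y_s=\sum_{i=1}^L\langle v,A^{-1}B(u_s-u_{s+i})\rangle,$$
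and define $Y^0_s$ in the same way from $u^0$. Then
$$Y^0_s=\sum_{s'}\psi_{s-s'}\langle\bar v,\xi_{s'}\rangle,\qquad\psi_j=h_j-\frac1L\sum_{i=1}^Lh_{j+i}.$$
The decay of the oscillation of $h$ gives $\sum_j\psi_j^2\le CL$. So $\mathbb EY_s^0=0$ and $\|Y_s^0\|_2\le C\sqrt L$.

Put $\vartheta=1+1/L$. For $1\le j\le L$, induction on $j$ gives
$$h_j=\vartheta^{j-1},\qquad h_{L+1+j}=\vartheta^j(\vartheta^L-1)-(j/L)\vartheta^{j-1}.$$
Hence
$$\psi_j=h_j-h_{L+1+j}=\vartheta^{j-1}\big(2-e+j/L+o(1)\big).$$
This is at least $0.05$ for $0.8L\le j\le L$.

By (2), $\mathbb E\langle\bar v,\xi_s\rangle^2\ge p_0\lambda|\bar v|^2-o(1)$ for $1\le s\le T$. Martingale differences are orthogonal, so $\mathbb E[\zeta_\sigma Y^0_s]\ge c\sqrt L$ for $s$ in the segment that starts at $\sigma$. Also
$$\|\zeta_\sigma-R_1\,\mathrm{clip}(\zeta_\sigma/R_1)\|_2\le\|\zeta_\sigma\|_4^2/R_1\le C/R_1 .$$
A large constant $R_1$ therefore gives $\mathbb E[b_sY^0_s]\ge c\epsilon\sqrt L$.

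For $s\le T-L$ in block $j$, Lemma 2 and (18) give
$$\|Y_s-Y^0_s\|_2\le C\sqrt L\big(\epsilon+(1+D)(j+1)\kappa^j\big).$$
Since $b_s\le2\epsilon$, for small $\epsilon$ we obtain
$$\sum_{0\le s\le n-L}\mathbb E[b_sY_s]\ge c\epsilon n\sqrt L-C(1+D)L^{3/2}.\tag{19}$$

Multiply (13) by $L$ and sum over $0\le t\le n$. The terms in $u$ telescope:
$$\sum_{t=0}^n\sum_{s\in W_t}(u_t-u_s)=\frac{L(L+1)}2u_n+O(L^2\omega_n).$$
The terms in $\xi$ have mean zero. In the terms in $f$, use (17) and exchange the sums over $t$ and $s$. By (4) and (18), all boundary terms have mean $O((1+D)L^{3/2})$. Thus
$$\frac{L(L+1)}2\,\mathbb E\langle v,u_n\rangle=\sum_{0\le s\le n-L}\mathbb E[b_sY_s]+O\big((1+D)L^{3/2}\big)+o(n\sqrt L).$$
Together with (19), this proves the first claim. ∎

The next lemma shows that fast motion requires frequent departures from $\pi^0$. It also shows that these departures occur in the real task.

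**Lemma 6.** *Fix an integer $K\ge1$, put $n=KL$, and let $L$ be large. For a model rollout of $\hat\pi$ from $w$ with $D_\tau(w)\le R$, let $\nu$ be the expected fraction of the first $n$ steps with $a_t\ne\pi^0(o_t)$.*

*(a) We have $\mathbb ED_\tau(w_n)\le C(\sqrt K+K\sqrt\nu)$, with $C$ independent of $K$. Also $D_\tau(w_n)\le\Lambda$ w.o.p.*

*(b) If $\nu\ge\nu_0>0$ for every such $w$, and $H\ge n$, then Algorithm 1 satisfies*
$$\frac1H\,\mathbb E_\tau\sum_t\gamma^t\,\mathbf 1\{a_t\ne\pi^0(o_t)\}\ge c(K,\nu_0)>0.$$

*Proof.* (a) For $j<K$, let $\nu_j$ be the fraction of departures in block $j$, and put $\nu_K=0$. By (14), and (15) with $\pi=\pi^0$,
$$|f_t|\le C(\nu_{j-1}+\nu_j)\omega_t+o(L^{-1/2})$$
for $L\le t\le n$ in block $j$. By (4) and Cauchy–Schwarz,
$$\sqrt L\,\mathbb EF_j\le C\sqrt{\mathbb E(\nu_{j-1}+\nu_j)}+o(1).$$
Lemma 2, (16) and concavity give $\sqrt L\,\mathbb E|u_n|\le C(\sqrt K+K\sqrt\nu)$. Both claims now follow from (4), (5) and
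$$D_\tau(w_n)\le D_{x_n}(w_n)+C\sqrt L\,|u_n|.$$

(b) By (5), the divergence of the model law from the real law over these $n$ steps is at most
$$C\sum_{t<n}\mathbb E|q_{w_t}-p_\tau|^2\le CK^3.$$
Let $E$ be the event of at least $\nu_0n/2$ departures. Its model probability is at least $\nu_0/2$. Data processing gives
$$\frac{\nu_0}2\log\frac1{\mathbb P_\tau(E)}\le CK^3+\log2 .$$
So $\mathbb P_\tau(E)\ge c(K,\nu_0)$.

Each real window has $D_\tau\le R$ with probability at least $1/2$. Every real stretch of $n$ steps therefore contains at least $c(K,\nu_0)n$ departures in expectation. Sum over stretches, using $\gamma^n\ge1/4$ and $1-\gamma^n\le n/H$. ∎

### A.5 Proofs of the lower bounds

**Proof of Theorem 2.** Choose deterministic $\pi^0,\pi^1$ with $B\ne0$, and choose $v_0$ with $Bv_0\ne0$. Scale $v_0$ so that $v=Av_0$ has $|v|\le1$ and $|\langle v_0,\nabla\log p_\tau\rangle|\le1/2$. Define
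$$r(z)=\langle v_0,\nabla\log p_\tau(z)\rangle-\Delta\,\mathbf 1\{a\ne\pi^0(o)\},$$
with $\Delta\le1/2$ chosen below. In task $\tau$ the first term has mean zero. So $V^*_\tau=0$, and each departure from $\pi^0$ costs $\Delta$.

In the model, the first term has conditional mean
$$\langle v_0,I_\tau(o_t,a_t)u_t\rangle+O(|u_t|^2+\Lambda^4/L).$$
Use the policy of Lemma 5. The discount varies by a factor $1+o(1)$ on a segment. By (15), in the discounted sum we may therefore replace this mean by
$$\langle v,u_t\rangle+O(\epsilon|u_t|)+o(L^{-1/2}).$$
Apply Lemma 5 and the inequality $\sqrt{t/L}\le\epsilon t/L+1/\epsilon$. The expectation of the last expression is at least
$$(c\epsilon-C\epsilon^2)\,tL^{-3/2}-C(1+D)L^{-1/2}.$$
Fix a small $\epsilon$ and sum with discount, using $\sum_tt\gamma^t=H(H-1)$ and $\gamma^T\le e^{-\Lambda^2/2}$. For a constant $c_2>0$ independent of $\Delta$,
$$\hat V(w)\ge H\big(3c_2\eta-C(1+D)L^{-1/2}-\Delta\big).$$

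Set $\Delta=c_2\eta$. Since $\eta\ge C_1L^{-1/2}$, a large $C_1$ gives $\hat V(w)\ge c_2H\eta$ whenever $D_\tau(w)\le R$. It also gives $\mathbb E\hat V(w_0)\ge c_2H\eta$. As $J_\tau\le0$, the bound on the discrepancy follows.

Now run $\hat\pi$ in the model for $n=KL\le H$ steps from a window with $D_\tau(w)\le R$. By (5), each expected reward is at most $CKL^{-1/2}$. Lemmas 4 and 6(a) give
$$(1-\gamma^n)\hat V(w)\le CK^2\sqrt L+CHL^{-1/2}(\sqrt K+K\sqrt\nu).$$
The left side is at least $c_2KH/(2\sqrt L)$. Dividing by $KH/\sqrt L$,
$$c_2/2\le CK/C_1+C/\sqrt K+C\sqrt\nu .$$
Choose $K$ large, and then $C_1\ge K$ large. Then $\nu\ge c$, and Lemma 6(b) gives $\mathrm{Loss}(\tau)\ge c\Delta$. ∎

**Proof of Theorem 3.** The coin family satisfies Assumption 1, with $I_\tau(o,a)=(1+a)/(\tau(1-\tau))$. Take $\pi^0\equiv0$, $\pi^1\equiv1$ and $\mathcal K=[0.15,0.85]$. Lemma 5 holds uniformly for reference tasks in $\mathcal K$ and $v=\pm1$. Fix its $\epsilon$. The mean reward in the model is exactly $x_t-0.1a_t$.

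**Step 1: repeated steering.** Put $\Gamma(w)=D_{x(w)}(w)$. An *epoch* starts at a window with $x(w)\in\mathcal K$ and $\Gamma=\Gamma(w)\le\Lambda$. It applies Lemma 5 for $K_0$ blocks, with reference task $x(w)$ and sign $v$. It then plays a prescribed sequence of $L$ actions and ends at a window $w^+$. By Lemmas 3 and 5,
$$\sqrt L\,\mathbb E\big[v(x(w^+)-x(w))\big]\ge cK_0-C(1+\Gamma),\qquad\|\Gamma(w^+)\|_2\le C(1+\kappa^{K_0}\Gamma).$$
Let $\Psi(w)=v\sqrt L\,x(w)-C_2\Gamma(w)$. Choose a large constant $C_2$, and then a large constant $K_0$. These bounds and (5) give
$$\mathbb E[\Psi(w^+)-\Psi(w)]\ge1,\quad\|\Psi(w^+)-\Psi(w)\|_2\le C(1+\Gamma),\quad\mathbb E\Gamma(w^+)^2\le C+\Gamma^2/2.\tag{20}$$
By (4) and (5), w.o.p. $\Gamma(w^+)\le\Lambda$, and $\sqrt L\,x_t$ moves by at most $C\Lambda$ during the epoch.

A *round* consists of $\lceil\Lambda^4\rceil$ epochs with the same sign. By Azuma's inequality, w.o.p. a round increases both $\Psi$ and $v\sqrt L\,x$ by at least $\Lambda^4/3$. During a round, $x_t$ moves by $o(1)$.

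From now on, let $\tau\in[0.2,0.6]$ and $D_\tau(w)\le R$. Lemma 3 at $t=0$ gives $\Gamma(w)+\sqrt L\,|x(w)-\tau|\le C$.

**Step 2: the imagined gain.** Run rounds from $w$, choosing the sign of each round to point toward $0.8$. Then w.o.p. $x_t=0.8+o(1)$ for all $CL^{3/2}\le t\le L^{M+1}$. For a large $C_1$,
$$\hat V(w)\ge(0.7-o(1))H-CL^{3/2}\ge(\tau+0.05)H.\tag{21}$$

**Step 3: catching up with another window.** We claim that whenever $\bar D=D_\tau(\bar w)\le\Lambda$,
$$\hat V(\bar w)-\hat V(w)\le CL(1+\bar D).\tag{22}$$
Run epochs from $w$ with $v=1$, prescribing the actions of $\bar w$. Stop after the first epoch that ends with
$$\Psi\ge\sqrt L\,\tau+C_2(1+\bar D).$$
This happens within one round w.o.p. Stop also at the end of that round, or if one of the w.o.p. events of an epoch fails. Let $J$ be the number of epochs used.

By the last bound in (20), the expected sum of $\Gamma^2$ over these epochs is at most $C(1+\mathbb EJ)$. By the second bound, the largest increment of $\Psi$ then has mean at most $C\sqrt{1+\mathbb EJ}$. Optional stopping and the first bound give
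$$\mathbb EJ\le C(1+\bar D)+C\sqrt{1+\mathbb EJ}.$$
Hence $\mathbb EJ\le C(1+\bar D)$. Each step of delay costs at most 2, because $|r|\le1$ and $|\hat V|\le H$. The final window $w'$ therefore satisfies
$$\hat V(w)\ge\mathbb E\hat V(w')-CL(1+\bar D).$$

It remains to show that $\hat V(w')\ge\hat V(\bar w)-o(1)$ when the target is reached. In that case the two windows contain the same actions, and
$$\delta:=x(w')-\tau\ge C_2\big(1+\bar D+\Gamma(w')\big)L^{-1/2}.$$
Let a leader follow $\hat\pi$ from $\bar w$, and let a follower take the same actions from $w'$. Their windows always contain the same number of biased flips, which lies between $L$ and $2L$. Let $S_t$ and $S'_t$ count the heads among these flips.

While $S'_t\ge S_t$, the likelihood ratio of the two posteriors is increasing. We can then couple the next flips so that the follower sees heads whenever the leader does. After any violation, couple them independently.

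At time $t\le L$, the remaining parts of the two initial windows contribute to $S'_t-S_t$ at least
$$(L-t)\delta-C\sqrt L\big(\bar D+\Gamma(w')\big)\ge(L-t)\delta-L\delta/100.$$
Here $C$ is absolute, and $C_2$ was chosen large. So $S'_t-S_t\ge0.49L\delta$ for $t\le L/2$.

By (1), the imagined task is w.o.p. the fraction of heads among the biased flips, up to $O(\Lambda^4/L)$. At each step $t\le L/2$, the first coins thus differ with probability $x'_t-x_t\ge\delta/5$. Since $L\delta\ge\sqrt L$, w.o.p. these steps give the follower at least $L\delta/20$ extra heads.

This surplus keeps $S'_t\ge S_t$ until time $L$. After that, the inequality persists because the windows are ordered flip by flip. So w.o.p. the follower earns at least the leader's reward at every step. This proves (22).

**Step 4: the real loss.** Run $\hat\pi$ in the model for $n=KL$ steps from $w$. By (5), (22) and Lemma 6(a),
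$$(1-\gamma^n)\big(\hat V(w)-H\tau\big)\le CK^2\sqrt L+CL(\sqrt K+K\sqrt\nu).$$
By (21), the left side is at least $KL/40$. A large constant $K$ gives $\nu\ge c$ for all large $L$. Each use of action 1 costs $0.1$ in the real task, so Lemma 6(b) completes the proof. ∎

### A.6 Proof of Proposition 1

Let $V_w$ and $Q_w$ be the optimal values for the fixed kernel $q_w$. Since $q_w\ge p_0$ and $\mathrm{sp}(V^*_\tau)\le2/p_0$, span contraction gives
$$\mathrm{sp}(V_w-V^*_\tau)\le(1-p_0)\,\mathrm{sp}(V_w-V^*_\tau)+C|q_w-p_\tau|.$$
Hence $\mathrm{sp}(Q_w-Q^*_\tau)\le C|q_w-p_\tau|$, uniformly in $H$. An action that maximizes $Q_w$ therefore has gap at most $C|q_w-p_\tau|$.

For a real window, (5) at $t=0$ and the tail bound on $D_\tau$ give $\mathbb E|q_w-p_\tau|\le CL^{-1/2}$. Thus $\mathbb Eg_t\le CL^{-1/2}$ at every time. The loss is a weighted average of these expectations. ∎
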